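# ERROR RATES OF THE BAYES-OPTIMAL POLICY FOR STATISTICAL SELECTION UNDER NORMAL-GAMMA PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the best of $k$ normal designs with unknown means and variances, independent normal-Gamma priors, and a budget of $T$ replications. The policy that maximizes the integrated probability of correct selection solves a dynamic program with no known closed form. We bound its error probability at a fixed parameter as $T\to\infty$. At every parameter with a unique best design, the error is at least $\exp(-CT^{2/3}\log^4T)$, so equal allocation is eventually better. If all means are distinct, the error is at most $\exp(-T^\gamma)$, where $\gamma>0$ depends only on $k$. For two designs with different means, the error is $\exp\{-(K+o(1))T^{2/3}\log T\}$, with an explicit constant $K$ that involves the hyper-parameters of the prior.

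## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation replications to identify the design with the largest mean (Bechhofer et al. 1995). A procedure is traditionally judged by its probability of correct selection (PCS) at the true parameter. For normal output, any static allocation with positive proportions makes $1-\mathrm{PCS}$ decay exponentially in the budget. Glynn and Juneja (2004) optimize the exponent, and optimal computing budget allocation (OCBA) approximates their proportions (Chen et al. 2000).

Peng et al. (2013, 2016) observe that no policy maximizes the PCS at every parameter. They average the PCS over a prior to obtain the integrated PCS (IPCS), and define the optimal policy through a Bellman equation. Their main model is normal output with a normal-Gamma prior, and they establish consistency for almost every parameter. Sequential procedures have since been designed to approximate this dynamic program (Peng et al. 2018). One of their motivating questions is how the Bayesian formulation relates to the original one. A basic part of that question is what PCS the optimal policy delivers at a given parameter.

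The closest result on an exact dynamic programming policy is due to Komiyama (2022). For known variances and the simple regret objective, he exhibits a three-design configuration at which the error is at least polynomially large. The construction uses an exact tie between the two inferior means.

For unknown variances, the existing results concern other procedures. Wu and Zhou (2018) show that OCBA with a fixed initial sample size converges subexponentially. Li and Wan (2026) show that every consistent procedure whose sampling ratios converge to the Glynn–Juneja ratios has error exponent zero. Their theorem gives no rate, and the IPCS-optimal policy is not known to satisfy its hypothesis.

In this work, we analyze the exact IPCS-optimal policy under any proper, independent normal-Gamma prior. The prior, the number of designs and the true parameter are fixed as $T\to\infty$.

- For two designs with different means, $-\log(1-\mathrm{PCS})$ is asymptotic to an explicit multiple of $T^{2/3}\log T$ (Theorem 1).
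- For any number of designs with distinct means, $1-\mathrm{PCS}\le\exp(-T^\gamma)$ for some $\gamma>0$ (Theorem 2).
- For any number of designs with a unique best, $1-\mathrm{PCS}\ge\exp(-CT^{2/3}\log^4T)$ (Theorem 3).

Thus exponential convergence fails at every parameter with a unique best design, even when there are only two designs. For three or more designs, the powers of $T$ in our two bounds do not match.

The power $2/3$ has a simple explanation. Suppose the first $n$ replications of one design all fall very close to the mean of its competitor. The prior keeps the estimated standard deviation of that design at order $n^{-1/2}$. Allocation in proportion to standard deviations then gives it about $Tn^{-1/2}$ replications, so sampling stops when $n$ is of order $T^{2/3}$. Such a run has probability about $n^{-n/2}$.

An underestimated variance also drives the results of Wu and Zhou (2018) and Li and Wan (2026). The use of a close comparison to keep the policy away from other designs is from Komiyama (2022). Our task is to show that the solution of the Bellman equation is misled in this way, and to limit the other ways in which it can fail.

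Section 2 sets up the problem. Section 3 gives the exact rate for two designs. Sections 4 and 5 give the upper and lower bounds on the error for any number of designs, and Section 6 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ designs. The replications of design $i$ are i.i.d. $N(\mu_i,\sigma_i^2)$, independently across designs. Under the prior the designs are independent, $\sigma_i^{-2}$ is gamma with shape $\alpha_i^{(0)}>0$ and rate $\beta_i^{(0)}>0$, and $\mu_i$ given $\sigma_i$ is $N(m_i^{(0)},\sigma_i^2/\kappa_i^{(0)})$ with $\kappa_i^{(0)}>0$.

After replications $x_{i,1},\dots,x_{i,n_i}$, the posterior has the same form, with $\kappa_i=\kappa_i^{(0)}+n_i$, $\alpha_i=\alpha_i^{(0)}+n_i/2$, and

$$m_i=\frac{\kappa_i^{(0)}m_i^{(0)}+\sum_l x_{i,l}}{\kappa_i},\qquad 2\beta_i=2\beta_i^{(0)}+\kappa_i^{(0)}(m_i^{(0)}-m_i)^2+\sum_l(x_{i,l}-m_i)^2. \tag{1}$$

These hyper-parameters form the state $s$. We write $\Pr_s$ for the posterior law, and put $\hat\sigma_i^2\triangleq\beta_i/\alpha_i$ and $\tau_i\triangleq\hat\sigma_i/\sqrt{\kappa_i}$.

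Let $P_i(s)$ be the posterior probability that design $i$ is best. Let $s\oplus i$ be the random state after one more replication of design $i$. With $r$ replications remaining, the Bellman equation is

$$V(s,0)=\max_iP_i(s),\qquad Q_i(s,r)=E\,V(s\oplus i,r-1),\qquad V(s,r)=\max_iQ_i(s,r).$$

Information can be ignored, so $V(s,r)\le E\,V(s\oplus i,r)\le V(s,r+1)$.

For each $T$, fix any policy that maximizes the IPCS. It chooses maximizers in the Bellman equation for Lebesgue-almost all data, and it may break ties in any way. We denote the true parameter by $\theta^\circ=(\mu_i^\circ,\sigma_i^\circ)_{i=1}^k$, with all $\sigma_i^\circ>0$, and probability under it by $\Pr^\circ$. The probability of incorrect selection is

$$\mathrm{PICS}_T(\theta^\circ)\triangleq{\Pr}^\circ(\text{the optimal policy for budget }T\text{ does not select the best design}).$$

Throughout, $T$ is large and states contain at most $2T$ replications. The positive constants $c,C$ may change from line to line. They may depend on $k$, the prior, $\theta^\circ$ and any fixed tolerance, but not on $T$ or the state.

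We record two elementary estimates, in which the constants depend only on the prior. The variable $\hat\sigma_i^2/\sigma_i^2$ is gamma with mean one and shape $\alpha_i\asymp\kappa_i$. Hence, for $0<\varepsilon\le1$ and $y\ge2$,

$${\Pr}_s(|\sigma_i/\hat\sigma_i-1|>\varepsilon)\le2e^{-c\varepsilon^2\kappa_i},\qquad {\Pr}_s(\sigma_i<\hat\sigma_i/y)\le\min(y^{-2},e^{-cy^2}). \tag{2}$$

The laws of $\sigma_i/\hat\sigma_i$ and $(\mu_i-m_i)/\tau_i$ are tight, uniformly in $s$. The density $f_i$ of $\mu_i$ is a $t$-density centered at $m_i$. With $\rho_i(y)\triangleq1+\kappa_iy^2/(2\beta_i)$ and $y\ge0$,

$$f_i(m_i\pm y)\asymp\tau_i^{-1}\rho_i(y)^{-\alpha_i-1/2},\qquad c\,\kappa_i^{-1/2}\rho_i(y)^{-\alpha_i}\le{\Pr}_s(\mu_i-m_i>y)\le\rho_i(y)^{-\alpha_i}. \tag{3}$$

For the tail bounds, substitute $\mu_i=m_i+\sqrt{2\beta_i/\kappa_i}\,\sinh w$. Then $w$ has density proportional to $(\cosh w)^{-2\alpha_i}$, and $\cosh w\cosh z\le\cosh(w+z)\le e^z\cosh w$ for $w,z\ge0$.

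Designs that are unlikely to be best can be deleted at little cost.

**Lemma 1** *Let $O$ be a proper subset of the designs and $P_O\triangleq\sum_{l\in O}P_l(s)$. Let $V',Q'$ refer to the problem without $O$. Then $|V-V'|\le P_O$, and $|Q_i-Q_i'|\le P_O$ for $i\notin O$. Moreover, $Q_l(s,r)\le V(s,r-1)+2P_l(s)$ for every $l$.*

*Proof.* A policy for the smaller problem is a policy for the full one. A policy for the full problem can be run in the smaller one by simulating the designs in $O$ from their posterior. In both directions, a correct selection remains correct unless the best design is in $O$. Taking $O=\{l\}$ gives $Q_l(s,r)\le V'(s,r-1)+P_l\le V(s,r-1)+2P_l$. ∎

## 3 EXACT RATE FOR TWO DESIGNS

Let $k=2$ and call the designs $a$ and $b$. Put $d\triangleq m_a-m_b$ and $v\triangleq\sigma_a^2/\kappa_a+\sigma_b^2/\kappa_b$. Given the variances, $\mu_a-\mu_b$ is $N(d,v)$. Selecting the larger posterior mean is therefore optimal whether or not the variances are revealed.

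With known variances, the best allocation minimizes the final value of $v$ (compare Frazier et al. 2008 and Komiyama 2022). We need a quantitative, conditional form of this fact. Define

$$\Psi(d,v,u)\triangleq\int_0^u\frac{e^{-d^2/(2w)}}{2\pi\sqrt{w(v-w)}}\,dw,\qquad 0\le u<v.$$

**Lemma 2** *Condition on $(\sigma_a,\sigma_b)$. If a policy always reduces $v$ by at most $u$ in total, its probability of correct selection is at most $\Phi(|d|/\sqrt v)+\Psi(d,v,u)$. Equality holds if the reduction always equals $u$ and the larger posterior mean is selected.*

*Proof.* A replication of design $i$ adds to $d$ a centered normal increment of variance $\sigma_i^2/(\kappa_i(\kappa_i+1))$, and subtracts the same amount from $v$. Put $v_*=v-u$ and

$$F(d',v')=E\,\Phi\big(|d'+\sqrt{v'-v_*}\,Z|/\sqrt{v_*}\big),\qquad Z\sim N(0,1).$$

Along the policy, $F$ is a martingale. Also $F(d',v')\ge\Phi(|d'|/\sqrt{v'})$, with equality at $v'=v_*$. It remains to compute $F(d,v)$.

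For a Brownian motion $B$ started at $d$, reflection gives

$$F(d,v)=\Pr(B_uB_v>0)=1-\tfrac12\Pr(B\text{ has a zero in }(u,v)).$$

At $u=0$ this equals $\Phi(|d|/\sqrt v)$. The last zero before $v$ has the generalized arcsine density $e^{-d^2/(2w)}/(\pi\sqrt{w(v-w)})$, which gives the formula. ∎

Since $\sqrt{w(v-w)}\le v/2$, we have

$$\Psi(d,v,u)-\Psi(d,v,u-\delta)\ge\frac{\delta}{\pi v}\,e^{-d^2/u},\qquad 0<\delta\le u/2. \tag{4}$$

Let $\Delta(s,r)\triangleq Q_a(s,r)-Q_b(s,r)$. The next lemma applies when design $b$ already has more than its share.

**Lemma 3** *Fix $0<\varepsilon\le1$. For $1\le r\le T$, define*

$$H\triangleq\Big\{\frac{\sigma_a}{\kappa_a+r}\ge(1+\varepsilon)\frac{\sigma_b}{\kappa_b}\Big\},\qquad \hat u\triangleq\frac{\hat\sigma_a^2\,r}{\kappa_a(\kappa_a+r)}.$$

*Then $\Delta(s,r)\ge cT^{-2}e^{-4d^2/\hat u}-2\Pr_s(H^c)$.*

*Proof.* Sampling only $a$ reduces $v$ by $u=\hat u\sigma_a^2/\hat\sigma_a^2$. Each of these replications contributes at least $\sigma_a^2/(\kappa_a+r)^2$, while a replication of $b$ contributes at most $\sigma_b^2/\kappa_b^2$. On $H$, a policy that starts with $b$ therefore reduces $v$ by at most $u-\delta$, where

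$$\delta=\frac{\varepsilon\sigma_a^2}{2(\kappa_a+r)^2}\le\frac u2.$$

On $H$ we also have $\delta/v\ge cT^{-2}$. Apply Lemma 2 and (4), and average over the variances using $\Pr_s(u\ge\hat u/4)\ge3/4$. ∎

We must also know the order in which the policy samples. The next lemma shows that it does not postpone a needed replication of a rarely sampled design.

**Lemma 4** *Fix $0<\varepsilon<1$. Suppose $2\le r\le T$, $\kappa_a\log^2T\le\kappa_b$, and $|m_i|\le T$, $\beta_i\le T^4$ for both designs. Then $\Delta(s,r)>0$ if either*

*(i) $|m_a-m_b|\ge\varepsilon\hat\sigma_b$, or*

*(ii) $\kappa_a+\log T\le(1-\varepsilon)(\kappa_b+r)\,\hat\sigma_a/\hat\sigma_b$.*

*Proof.* We have $V=Q_b+\Delta^+=Q_a+\Delta^-$, and replications of $a$ and $b$ commute. As for two-armed bandits (Berry 1972), this gives

$$\Delta(s,r)=E\Delta^+(s\oplus a,r-1)-E\Delta^-(s\oplus b,r-1).$$

In particular, $\Delta^-(s,r)\le E\Delta^-(s\oplus b,r-1)$ at every state. Let $s'$ be the state after $r-1$ replications of $b$. Iteration yields

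$$\Delta(s,r)\ge E\Delta^+(s\oplus a,r-1)-E\Delta^-(s',1). \tag{5}$$

We show that the first term is at least $T^{-C\kappa_a}$ and the second is at most $Ce^{-c\kappa_b}$. This suffices because $\kappa_a\log^2T\le\kappa_b$.

*First term.* Let $M=T^{10}$. The predictive law is a $t$-distribution with $2\alpha_a$ degrees of freedom, so the next replication of $a$ lies in $m_a+[M,2M]$ with probability at least $T^{-C\kappa_a}$. In the resulting state, $\hat\sigma_a^2\ge cM^2/\kappa_a$ and $|d|\le CM/\kappa_a$.

Apply Lemma 3 in that state, with tolerance one. We have $d^2/\hat u\le C\kappa_a$. The event $H$ holds whenever $\sigma_a\ge\hat\sigma_a/T$ and $\sigma_b\le2\hat\sigma_b$, so by (2) it fails with probability at most $Ce^{-c\kappa_b}$. Thus $\Delta\ge T^{-C\kappa_a}$ there, which gives the required bound.

*Second term.* Let $d',v'$ be the values of $d,v$ at $s'$, and let $u_i$ be the reduction of $v'$ by one replication of design $i$. Put $\Psi_i=\Psi(d',v',u_i)$. The variable $\sigma_a$ is independent of $(s',\sigma_b)$. By Lemma 2 and Jensen's inequality,

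$$E\Delta^-(s',1)\le E\big[(E_{\sigma_a}[\Psi_b-\Psi_a])^+\big],$$

where the inner expectation is over $\sigma_a$ alone. In what follows, hats refer to the state $s$. By (2), we may discard the event $\sigma_b>(1+\varepsilon/8)\hat\sigma_b$.

Suppose (i) holds. The change in $m_b$ is conditionally normal with variance at most $\sigma_b^2/\kappa_b$, so $|d'|\ge\varepsilon\hat\sigma_b/2$ except with probability $2e^{-c\kappa_b}$. When this holds, $\Psi_b\le e^{-d'^2/(2u_b)}\le e^{-c\kappa_b}$.

Suppose (ii) holds, and put $Y=\sigma_a/\hat\sigma_a$. Then

$$\sqrt{u_a/u_b}\ge(1+\varepsilon/2)\,Y\,\frac{\kappa_a+\log T}{\kappa_a+1}.$$

Let $A$ be the event that the right side is at least $1+\varepsilon/4$. Its probability tends to one uniformly: use the second bound in (2) when $\kappa_a\le\sqrt{\log T}$, and the first otherwise. A change of variable shows that $\Psi(d,v,\lambda^2u)\ge\lambda\Psi(d,v,u)$ for $\lambda\ge1$. Hence

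$$E_{\sigma_a}[\Psi_a-\Psi_b]\ge\tfrac\varepsilon4E_{\sigma_a}[\Psi_b;A]-E_{\sigma_a}[\Psi_b;A^c]. \tag{6}$$

Because $u_b\le v'/2$, the dependence of $\Psi_b$ on $\sigma_a$ is within a constant factor of $v'^{-1/2}$. If $\psi$ is its value at $Y=1$, then

$$c\psi\min(1,Y^{-1})\le\Psi_b\le C\psi\max(1,Y^{-1}).$$

By tightness, the first term on the right of (6) is at least $c\psi$. Since $EY^{-2}=1$, the second is at most $C\psi\Pr(A^c)^{1/2}$. So (6) is nonnegative for large $T$, and only the discarded event contributes. ∎

**Theorem 1** *Let $k=2$ and $\mu_1^\circ\ne\mu_2^\circ$. Under the prior of Section 2,*

$$\lim_{T\to\infty}\frac{-\log\mathrm{PICS}_T(\theta^\circ)}{T^{2/3}\log T}=\frac13\min_{i\ne j}\left(\frac{2\beta_i^{(0)}+\kappa_i^{(0)}(\mu_j^\circ-m_i^{(0)})^2}{(\sigma_j^\circ)^2}\right)^{1/3}.$$

*Proof.* Denote the numerator in the parentheses by $b_{ij}$, and put $N_{ij}=(b_{ij}T^2/(\sigma_j^\circ)^2)^{1/3}$. Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ do not depend on $\varepsilon$.

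*Upper bound on the error.* Except with probability $e^{-cT^{0.9}}$, the following hold for both designs:

- the first $T$ replications are at most $T$ in absolute value;
- $|m_i-\mu_i^\circ|+|\hat\sigma_i-\sigma_i^\circ|\le\varepsilon$ whenever $n_i\ge T^{0.9}$.

Work on this event. Consider a step at which some design $j$ receives its $\lceil T/2\rceil$-th replication, and let $n$ be the count of the other design $i$ at that step. If $n>T^{0.9}$, the final selection is correct.

Otherwise, both conditions of Lemma 4 must fail for $(a,b)=(i,j)$. Since $\kappa_j+r\sim T$,

$$|m_i-\mu_j^\circ|=O(\varepsilon),\qquad \kappa_i+\log T\ge(1-O(\varepsilon))\,T\hat\sigma_i/\sigma_j^\circ.$$

Let $S_n$ be the sum of squared deviations of the first $n$ replications of $i$ from their average. By (1), $2\beta_i\ge b_{ij}-O(\varepsilon)+S_n$. It follows that

$$n\ge(1-O(\varepsilon))N_{ij},\qquad S_n\le Cn^3/T^2.$$

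For fixed $n$, the chi-square lower tail bound gives $\Pr^\circ(S_n\le Cn^3/T^2)\le(Cn/T)^{n-1}$. Summing over $(1-O(\varepsilon))N_{ij}\le n\le T^{0.9}$ gives at most $\exp\{-(\tfrac13-O(\varepsilon))N_{ij}\log T\}$. Add the bounds for the two choices of $j$.

*Lower bound on the error.* Fix $i\ne j$, and put $N=N_{ij}$, $n^*=\lceil(1+3\varepsilon)N\rceil$ and $\delta=T^{-1/3}/\log T$. Consider the following event.

- The first $n^*$ replications of $i$ lie in $\mu_j^\circ+[\delta,2\delta]$ if $j$ is best, and in $\mu_j^\circ-[\delta,2\delta]$ otherwise.
- The first $T$ replications of $j$ are at most $T$ in absolute value. For all $\sqrt T\le n_j\le T$, they give $|m_j-\mu_j^\circ|+|\hat\sigma_j-\sigma_j^\circ|\le n_j^{-1/2}\log T$.

Its probability is at least $\frac12(c\delta)^{n^*}=\exp\{-(\tfrac13+\varepsilon+o(1))N\log T\}$. We show that it forces an error.

Suppose $(1+\varepsilon)N\le n_i\le n^*$ and $r\ge\varepsilon N$. We claim that the policy samples $j$. By (1), $2\beta_i=b_{ij}+o(1)$, so

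$$\hat\sigma_i/\kappa_i\le(1+o(1))(1+\varepsilon)^{-3/2}\sigma_j^\circ/T.$$

If $\kappa_j\log^2T\le\kappa_i$, then $r\sim T$ and $\hat\sigma_j\ge\hat\sigma_i$. The claim follows from Lemma 4(ii) with $(a,b)=(j,i)$.

Otherwise, apply Lemma 3 with $(a,b)=(j,i)$ and tolerance $\varepsilon/2$. Put $\kappa_*=\min(\kappa_i,\kappa_j)\ge N/\log^2T$. By (2), $\Pr_s(H^c)\le Ce^{-c\kappa_*}$, whereas

$$\frac{d^2}{\hat u}\le\frac{CT}{r}\big(\log^2T+\kappa_j\delta^2\big)\le CT^{1/3}\log^2T+\frac{C\kappa_jT^{-1/3}}{\log^2T}=o(\kappa_*).$$

Thus $\Delta>0$, and the claim holds.

The final count of $i$ is therefore at most $n^*$. It is at least $cT^{2/3}$, because condition (ii) of Lemma 4 must fail when $j$ receives its $\lceil T/2\rceil$-th replication. At the end, $m_i$ is within $O(T^{-2/3})$ of the prescribed interval, and $m_j-\mu_j^\circ=o(\delta)$. The posterior means are then in the wrong order.

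Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

**Example.** Take the first two designs in the numerical example of Peng et al. (2013), so that $m_i^{(0)}=0$, $\kappa_i^{(0)}=10^3$, $\beta_1^{(0)}=10^4$ and $\beta_2^{(0)}=10^3$. Let the true variances be $5000$ and $500$, and let $\mu_1^\circ=0$. For every $\mu_2^\circ\ne0$, the limit in Theorem 1 is $\frac13(0.4)^{1/3}\approx0.246$. Moving the second mean far from the first does not improve the rate. Multiplying $\beta_2^{(0)}$ by eight doubles it.

## 4 CONVERGENCE FOR ANY NUMBER OF DESIGNS

For $k\ge3$, the optimal selection policy depends on the posterior variances (Peng et al. 2013), and Lemma 2 does not apply directly. We instead compare two uses of the last part of the budget. Further replications of a heavily sampled design carry almost no information, while the same budget has a definite value elsewhere.

Assume that the true means are distinct. Let $L$ be large, and put $R=\lceil L^A\rceil$ and $h=\lceil R^{3/4}\rceil$. Exponents in expressions $L^{C}$ below are absolute constants that do not depend on $A$. We choose the absolute constant $A\ge10$ so large that all these expressions are at most $R^{1/10}$.

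Call design $i$

- *light* if $n_i\le L$, $|m_i|\le L$ and $\beta_i\le L^3$;
- *heavy* if $n_i\ge R^{40}$ and $|m_i-\mu_i^\circ|+|\hat\sigma_i-\sigma_i^\circ|\le R^{-15}$.

Call a state *regular* if every design is light or heavy, at least one is heavy, and $e(s)\triangleq1-V(s,0)>e^{-L}$. For a heavy design, (2) and (3) give

$${\Pr}_s(|\mu_i-m_i|+|\sigma_i-\hat\sigma_i|>R^{-15})\le e^{-R^2}. \tag{7}$$

**Lemma 5** *If $s$ is regular and $R\le r\le2R$, then $V(s,r+h)-V(s,r)\ge R^{-6}e(s)$.*

*Proof.* *Step 1: a near tie between exactly two designs.* Put $\eta=L^{-2}$. Let $a$ have the largest posterior mean, let $x_0$ be the second largest posterior mean, and put $M=\max_{l\ne a}\mu_l$. Then $e(s)\le\Pr_s(M>\mu_a)$.

The event $\{M>\mu_a\}$ is covered by $\{\mu_a\le x_0\}$, $\{M\ge m_a\}$, and $O(L^3)$ events $\{\mu_a\le x+\eta,\ M\ge x\}$ with $x\in[x_0,m_a]$. The events $\{M\ge x_0\}$ and $\{\mu_a\le m_a\}$ each have probability at least $1/2$. By independence, there are $b\ne a$ and $x\in[x_0,m_a]$ such that

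$${\Pr}_s(\mu_a\le x+\eta)\,{\Pr}_s(\mu_b\ge x)\ge L^{-4}e(s). \tag{8}$$

For a light design, $|(\log f_i)'|\le CL^{3/2}$, so $f_i$ varies by at most a factor of two on intervals of length $20\eta$. By (3), if $a$ or $b$ is light, its density within $10\eta$ of $x$ is at least $L^{-C}$ times its factor in (8). If $a$ or $b$ is heavy, then (7) and (8) put its posterior mean within $2\eta$ of $x$. Since the true means are distinct, at most one of the two is heavy.

Let $\mathcal C$ be the set of parameters such that

- $|\mu_a-\mu_b|\le1/R$, and both means exceed all others by at least $\eta$;
- $|\mu_i|,\ \sigma_i,\ 1/\sigma_i\le L^C$ for all $i$, and $|\mu_i-m_i|\le1/R$ for heavy $i$.

To bound its probability, place $\mu_a$ in $[x+3\eta,x+4\eta]$ and $\mu_b$ within $1/R$ of it when both designs are light. Otherwise, place the mean of the light one within $1/R$ of the mean of the heavy one.

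Every remaining design has $m_l\le x$. If it is light, its mean lies in $[-L^2,x-5\eta]$ with probability at least $1/8$. If it is heavy, its mean is low enough by (7) and the distinctness of the true means. Given the means, the precision of a light design is gamma with shape in $[\frac12,CL]$ and rate in $[c,L^C]$, so the bounds on its $\sigma_i$ hold with probability at least $1/2$. Therefore

$${\Pr}_s(\mathcal C)\ge L^{-C}R^{-1}e(s)\ge R^{-2}e(s).$$

*Step 2: a pilot sample.* Take $p=\lfloor h/(2k)\rfloor$ replications of every design, and call the new state $s'$. Fix a parameter in $\mathcal C$. Each new posterior mean $m_i'$ is normal, with expectation within $L^C/p$ of $\mu_i$ and standard deviation at most $L^C/\sqrt p$. For a light design, the standard deviation is also at least $L^{-C}/\sqrt p$. Hence $|m_a'-m_b'|\le1/R$ with probability at least $2/R$.

By normal and chi-square tail bounds, except with probability $e^{-\sqrt R}$ we also have $|m_i'-\mu_i|\le\eta/8$ and $L^{-C}\le\hat\sigma_i'\le L^C$ for all $i$. Let $O$ consist of the designs other than $a,b$. Using (3), we conclude that with probability at least $R^{-3}e(s)$,

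$$|m_a'-m_b'|\le1/R,\qquad L^{-C}\le\hat\sigma_a',\hat\sigma_b'\le L^C,\qquad P_O(s')\le e^{-\sqrt R}. \tag{9}$$

*Step 3: the two-design problem.* Suppose (9) holds and delete $O$. Let $\varphi(\sigma)$ be the smallest final value of $v$ attainable with $r$ replications, when the standard deviations are $\sigma=(\sigma_a,\sigma_b)$. Take an allocation attaining $\varphi(\hat\sigma')$ and add $\lfloor h/4\rfloor$ replications to each design.

The term of $v$ belonging to a design that was light shrinks by a factor of at most $1-h/(20R)$. A term belonging to a heavy design is smaller than the other term. So the new allocation gives $v\le(1-h/(40R))\varphi(\hat\sigma')$ at $\sigma=\hat\sigma'$.

By (2), except with probability $e^{-cR^{1/4}}$, both ratios $\sigma_i/\hat\sigma_i'$ are within $h/(400R)$ of one. In that case the new allocation gives

$$v\le\Big(1-\frac h{80R}\Big)\varphi(\sigma)\le\varphi(\sigma)-R^{-2}.$$

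Apply Lemma 2 and (4) with $\delta=R^{-2}/2$, noting that $d^2\le R^{-2}$ and that the initial $v$ is at most one. Together with Lemma 1, this gives $V(s',r+h-kp)-V(s',r)\ge cR^{-2}$.

This difference is nonnegative for every $s'$. Since $V(s,r+h)\ge EV(s',r+h-kp)$ and $V(s,r)\le EV(s',r)$, the lemma follows. ∎

**Lemma 6** *Suppose the optimal policy is in a regular state with $r+h$ replications remaining, where $R\le r\le2R$. Under $\Pr^\circ$, the conditional probability that its next $h$ replications all go to heavy designs is at most $1/2$.*

*Proof.* Let $X$ consist of the next $h$ potential replications of each heavy design. The event $\mathcal A$ in the statement is determined by $X$ and the policy's randomization. Let $\widetilde\Pr$ agree with $\Pr_s$, except that the entries of $X$ are drawn from $N(m_i,\hat\sigma_i^2)$ independently of everything else.

Under $\widetilde\Pr$, the policy uses at most $r+h$ informative replications, and at most $r$ on $\mathcal A$. Conditioning on $X$ and the randomization, and applying Lemma 5, gives

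$$\widetilde\Pr(\text{error})\ge1-V(s,r+h)+\widetilde\Pr(\mathcal A)\,R^{-6}e(s).$$

Outside a set of $\widetilde\Pr$-probability $e^{-R}$, none of the events in (7) occurs and each entry of $X$ is within $R$ of its $m_i$. There the log-likelihood ratio of the two laws is at most $ChR^2R^{-15}\le R^{-11}$ in absolute value. Hence

$$\widetilde\Pr(\text{error})\le(1+R^{-10})(1-V(s,r+h))+e^{-R}.$$

Since $1-V(s,r+h)\le e(s)$ and $e(s)>e^{-L}$, we get $\widetilde\Pr(\mathcal A)\le2R^{-4}$. By the definition of a heavy design, the same likelihood bound compares the laws of $X$ under $\Pr^\circ$ and $\widetilde\Pr$. ∎

**Theorem 2** *For every $k\ge2$ there is $\gamma>0$ with the following property. Under the prior of Section 2, if the true means are distinct, then for all large $T$,*

$$\mathrm{PICS}_T(\theta^\circ)\le e^{-T^\gamma},\qquad {\Pr}^\circ(\text{some design receives fewer than }T^\gamma\text{ replications})\le e^{-T^\gamma}.$$

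*Proof.* Define $L_0<\dots<L_k=\sqrt T$ by $L_{q+1}=L_q^{41A}$. The most sampled design receives more than $L_k$ replications. Hence at least one of the $k$ intervals $(L_q,L_{q+1}]$ contains no final count.

Fix $q$ and take $L=L_q$. Except with probability $e^{-cL^2}$, the following hold for every design:

- its first $L$ replications are at most $L/2$ in absolute value;
- $|m_i-\mu_i^\circ|+|\hat\sigma_i-\sigma_i^\circ|\le R^{-15}$ whenever $R^{40}\le n_i\le T$.

Suppose in addition that no final count lies in $(L_q,L_{q+1}]$, and that $e(s)>e^{-L}$ throughout the run. Since $L_{q+1}\ge R^{40}+2R$, all states in the last $2R$ steps are regular.

Consider the $J=\lfloor R/h\rfloor\ge L^2$ consecutive blocks of $h$ steps that end when $R$ replications remain. Call a block *idle* if it starts in a regular state and samples only heavy designs. The light designs receive at most $kL$ replications, so at least $J-kL$ blocks are idle. By Lemma 6, each block is idle with conditional probability at most $1/2$. This many idle blocks therefore have probability at most $e^{-cL^2}$.

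Let $\mathcal E$ be the event that $e(s)\le e^{-L_0}$ at some step. Summing over $q$ gives $\Pr^\circ(\mathcal E^c)\le e^{-cL_0^2}$.

Let $\mathcal F$ be the event that $\mathcal E$ occurs and the selected design is not the best under $\theta^\circ$. Since $V(s,r)\ge V(s,0)$, the prior probability that $\mathcal E$ and an error both occur is at most $e^{-L_0}$. The parameters $\theta$ within $1/T$ of $\theta^\circ$ have the same best design and prior mass at least $cT^{-2k}$. For each of them, the Cauchy–Schwarz inequality gives

$${\Pr}^\circ(\mathcal F)^2\le(1+CT^{-2})^{kT}\,{\Pr}_\theta(\mathcal F)\le2{\Pr}_\theta(\mathcal F).$$

Thus $\Pr^\circ(\mathcal F)\le CT^ke^{-L_0/2}$.

Finally, except with probability $e^{-cT^2}$, all replications are at most $T$ in absolute value. Let $f$ maximize $P_i(s)$, and let $i\ne f$. Then $e(s)$ is at least half of each of $\Pr_s(\mu_i>m_f)$ and $\Pr_s(\mu_f<m_i)$. By (3), $e(s)\ge T^{-C\kappa_i}$ for every design $i$, including $f$. On $\mathcal E$, every count is therefore at least $cL_0/\log T$.

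Both assertions hold with $\gamma=\frac14(41A)^{-k}$. ∎

**Remark.** The bounds are summable in $T$. At every parameter with distinct means, almost surely the optimal policies select correctly for all large budgets, and every count tends to infinity. Corollary 1 of Peng et al. (2013) gives consistency for almost every parameter, without a rate.

## 5 FAILURE OF EXPONENTIAL CONVERGENCE

To extend the construction of Section 3, we must show that the policy ignores designs that are very unlikely to be best. This requires a lower bound on the value of a single replication. Define

$$G(s,r)\triangleq V(s,r)-V(s,0),\qquad g(s)\triangleq G(s,1).$$

**Lemma 7** *If $s'$ is obtained from $s$ by taking a fixed number of replications of each design, then $EV(s',0)-V(s,0)\le T^7Eg(s')$.*

*Proof.* *Step 1: if the two largest $P_i$ in a state differ by at most $1/T$, then $g\ge1/T$ there.* Call the two designs $a,b$, with $\tau_a\ge\tau_b$. Both probabilities are at least $1/(2k)$. By tightness, there is a constant $K$ such that $\Pr(|\mu_i-m_i|>K\tau_i)\le1/(16k)$ for all $i$. In particular, $|m_a-m_b|\le2K\tau_a$.

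The function

$$q(y)=\Pr(a\text{ is best}\mid\mu_a=y)-\Pr(b\text{ is best}\mid\mu_a=y)$$

is nondecreasing. It is at least $6/(16k)$ for $y\ge m_a+3K\tau_a$, and at most $1/(16k)$ for $y\le m_a-3K\tau_a$.

Write $\mu_a=m_a+\sigma_aZ/\sqrt{\kappa_a}$, where $Z$ is standard normal and independent of $\sigma_a$. Let $D$ be the change in $P_a-P_b$ caused by one replication $x$ of $a$. Then

$$E|D|\ge E[D\,\mathrm{sign}(x-m_a)]=E\big[q(\mu_a)\big(2\Phi(Z/\sqrt{\kappa_a})-1\big)\big]\ge c/\sqrt T.$$

For the last inequality, pair $Z$ with $-Z$ and keep only the event $\{Z>6K,\ \sigma_a\ge\hat\sigma_a/2\}$. Since $ED=0$, we obtain $g\ge\frac12E|D|-1/T\ge1/T$.

*Step 2: coordinates for $s'$.* Write each successive replication as $m+\sqrt{2\beta(\kappa+1)/\kappa}\,\sinh w$, using the current hyper-parameters of its design. The variables $w$ are independent, with densities proportional to $(\cosh w)^{-2\alpha}$. The update is

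$$\beta\mapsto\beta\cosh^2w,\qquad m\mapsto m+\sqrt{\frac{2\beta}{\kappa(\kappa+1)}}\,\sinh w.$$

For the final values $m',\beta'$ and any one coordinate $w$, it follows that $|\partial_w\log\beta'|\le2$ and $|\partial_wm'|\le CT\sqrt{\beta'}$. The logarithm of the posterior $t$-density has derivative at most $CT$ in $\log\beta'$ and at most $CT^{3/2}/\sqrt{\beta'}$ in $m'$, in absolute value. Hence $|\partial_wP_i(s')|\le T^3$.

*Step 3: the boundary of a selection region.* Fix a tie-breaking rule. Some design $f$ is selected at $s'$ on an event $\mathcal A$ of probability at least $1/k$. By the inequality of Efron and Stein (1981),

$$EV(s',0)-V(s,0)\le E\big[\max_iP_i(s')-P_f(s')\big]\le\Pr(\mathcal A^c)\le k\,\mathrm{Var}(\mathbf 1_{\mathcal A})\le k\sum_wE\,\mathrm{Var}_w(\mathbf 1_{\mathcal A}).$$

Here $\mathrm{Var}_w$ is the variance in one coordinate with the others fixed.

If $\mathbf 1_{\mathcal A}$ is not constant on such a line, let $w^*$ be a boundary point of $\mathcal A$ nearest to zero. Then $\mathrm{Var}_w(\mathbf 1_{\mathcal A})\le2\Pr(w\ge|w^*|)$, and two designs share the largest $P_i$ at $w^*$. By Steps 1 and 2, $g\ge1/T$ on the interval of length $T^{-4}/2$ that extends from $w^*$ away from zero.

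The density of $w$ is log-concave, so its hazard rate on $[0,\infty)$ is at least its value at zero, which is at least $c$. The interval therefore has probability at least $cT^{-4}\Pr(w\ge|w^*|)$. Thus $E\,\mathrm{Var}_w(\mathbf 1_{\mathcal A})\le CT^5Eg(s')$, and there are at most $2T$ coordinates. ∎

**Lemma 8** *If sampling design $l$ is optimal in state $s$ with $r$ of the $T$ replications remaining, then $G(s,r-1)\le e^{C\log^2T}P_l(s)$.*

*Proof.* By Lemma 1, $V(s,r)-V(s,r-1)\le2P_l(s)$. It is therefore enough to show, for a general remaining budget $r$, that

$$G(s,r)\le e^{C\log^2T}\,[V(s,r+1)-V(s,r)]. \tag{10}$$

Let $s_t$ be the state after $t$ steps of an optimal policy for $(s,r)$. Suppose $r>k$, and put $t=\lfloor(r-1)/k\rfloor$. Let $s'$ result from $t$ replications of every design, and put $S=EV(s',0)$. At least one replication remains after these, so $V(s,r)-S\ge Eg(s')$. Lemma 7 then gives $G(s,r)\le2T^7(V(s,r)-S)$.

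The first $t$ steps of any policy reveal no more than the first $t$ replications of every design, so $EV(s_t,0)\le S$. Consequently,

$$G(s,r)\le2T^7\,E\,G(s_t,r-t).$$

After $O(\log T)$ repetitions, at most $k$ steps remain. The gain from them is at most the sum of $Eg(s_t)$ over those steps.

For every state and every design $i$, the inequality $V(s,1)\le EV(s\oplus i,1)$ and Lemma 7 give $g(s)\le(1+T^7)Eg(s\oplus i)$. So each term of the last sum is at most $T^{8k}Eg(s_r)$. Finally, using an extra replication at the end shows that $Eg(s_r)\le V(s,r+1)-V(s,r)$. This proves (10). ∎

**Theorem 3** *Let $k\ge2$, and let $\theta^\circ$ have a unique best design. Under the prior of Section 2, there is a constant $C$ such that for all large $T$,*

$$\mathrm{PICS}_T(\theta^\circ)\ge\exp(-CT^{2/3}\log^4T).$$

*Proof.* By Theorem 1, we may assume $k\ge3$. Put $\ell=2\lceil\log^3T\rceil$ and $N=\lceil T^{2/3}\log^3T\rceil$. Let $B$ be a large constant, chosen in Step 2. We construct a law $\Pr^*$ for the history under which the policy errs, and then compare it with $\Pr^\circ$.

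*Step 1: the law $\Pr^*$.* To *set* a replication to $y$ means to draw it uniformly from $[y-T^{-2},y+T^{-2}]$.

(a) Set the first $\ell$ replications of each design $l$ alternately to $\mu_l^\circ+\sigma_l^\circ$ and $\mu_l^\circ-\sigma_l^\circ$. Let $j$ be the first design to complete $\ell$ replications.

(b) Draw the later replications of $j$ from their true law, conditioned on the event $\mathcal W$ below.

(c) For $l\ne j$, set the next $2\ell$ replications alternately to $0$ and $-2B$. Let $i$ be the last of these $k-1$ designs to complete $3\ell$ replications. The others form the set $O$. After its first $3\ell$ replications, a design $l\in O$ receives i.i.d. $N(-B-l,1)$ values.

(d) Set replication $3\ell+1$ of design $i$ to the value that makes $m_i=\mu_j^\circ$. This value is $O(\ell)$. Set all later replications of $i$ to $\mu_j^\circ$.

Let $W_n$ be the value of $\kappa_j(m_j-\mu_j^\circ)$ after $n$ replications of $j$. Put $\zeta=-1$ if $j$ is the true best design, and $\zeta=1$ otherwise. The event $\mathcal W$ requires

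$$\zeta W_n\in[\sqrt N,3\sqrt N]\qquad(T-3N\le n\le T),$$

$$W_n^2\le C\min(n,T-n+N)\log T,\qquad \sigma_j^\circ/2\le\hat\sigma_j\le2\sigma_j^\circ\qquad(\ell\le n\le T).$$

The first line has probability at least $c\sqrt{N/T}$. By union bounds on $W_n$, $W_T-W_n$ and $\hat\sigma_j$, the probability that it holds and the second line fails is at most $1/T$. So $\mathcal W$ has probability at least $T^{-1/2}$.

With $\Pr^*$-probability tending to one, every design that is following (c) and has $n_l\ge3\ell$ satisfies $m_l\le-B/2$ and $\sum_ux_{l,u}^2\le4B^2n_l$. Work on this event. Compare both $\mu_l$ and $\mu_j$ with $-B/4$. By (3), each such design has

$$P_l(s)\le e^{-cn_l}+(c_1B^2)^{-\ell/2}, \tag{11}$$

where $c_1$ does not depend on $B$.

*Step 2: before (d) begins.* Suppose $j$ has been determined, (d) has not begun, and $r\ge N$. We show that

$$G(s,r-1)\ge e^{-C_1\ell}, \tag{12}$$

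where $C_1$ does not depend on $B$.

Let $f$ maximize $P_l(s)$. If $f\ne j$, put $z=f$; by (11), $n_z<3\ell$. If $f=j$, let $z\ne j$ be any design with $n_z\le3\ell$. Pairing consecutive replications of $z$ in (1) gives $\beta_z\ge c(\kappa_z+\sum_ux_{z,u}^2)$. Hence $\kappa_z(1+m_z^2)\le C\beta_z$, with constants independent of $B$.

By (3), each of the intervals $m_j+[1,2]$ and $m_j-[1,2]$ contains $\mu_z$ with posterior probability at least $e^{-C\ell}$, again with $C$ independent of $B$. Use the first interval if $f=j$ and the second otherwise. Given that $\mu_z$ lies in it, $\sigma_z\le\log T$ with probability tending to one.

Now spend $r-1$ replications on $z$. With conditional probability tending to one, the result has $m_z-\mu_z=o(1)$ and $\tau_z=o(1)$. Since $\tau_j=o(1)$ as well, $P_f$ falls to $o(1)$, while the largest $P_l$ is at least $1/k$. This proves (12).

Choose $B$ so that $(c_1B^2)^{-1/2}\le e^{-C_1-1}$. By (11), (12) and Lemma 8, no design $l\ne j$ with $n_l\ge\ell\log T$ is sampled in these states.

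*Step 3: after (d) begins.* Now $|m_i-\mu_j^\circ|\le T^{-2}$, $\beta_i\le C\ell^2$ and $P_O\le e^{-c\ell}$. Suppose $r\ge N$ and the designs other than $j$ have at most $2N$ replications in total. Then $T-n_j+N\le4r$ and $\max(n_j,r)\ge T/3$.

In the two-design problem with $(a,b)=(j,i)$, the event $\mathcal W$ gives

$$\frac{d^2}{\hat u}\le C\,\frac{T\min(n_j,r)}{n_jr}\log T\le C\log T.$$

By Lemma 2 and (4), sampling only $j$ gains at least $T^{-C}$ in that problem. So $G(s,r-1)\ge T^{-C}$ by Lemma 1, and Lemma 8 shows that no design in $O$ is sampled.

If also $n_i\ge N$, then $\hat\sigma_i/\kappa_i\le C\ell N^{-3/2}=o(1/T)$. In Lemma 3 with tolerance one, $\Pr_s(H^c)\le e^{-c\ell}$. Lemmas 1 and 3 give $Q_j-Q_i\ge T^{-C}-Ce^{-c\ell}>0$, so $i$ is not sampled either.

By induction over the steps, the designs other than $j$ have at most $N+k(\ell\log T+1)\le2N$ replications as long as $r\ge N$. They have at most $3N$ at the end.

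*Step 4: (d) does begin.* If it does not, some design ends with at most $3\ell$ replications. Let $\theta^{(j)}$ agree with $\theta^\circ$ on design $j$, and give every $l\ne j$ mean $-B-l$ and variance one. This parameter has distinct means and does not depend on $T$.

Consider histories with this $j$ in which (d) never begins. On them, $\Pr^*$ differs from $\Pr_{\theta^{(j)}}$ only by the conditioning on $\mathcal W$ and by at most $3k\ell$ set replications. So $d\Pr^*/d\Pr_{\theta^{(j)}}\le e^{C\ell\log T}$ there. By Theorem 2, the $\Pr^*$-probability that (d) never begins is at most $ke^{C\ell\log T-T^\gamma}$, which tends to zero.

*Step 5: the error and its probability.* Suppose (d) has begun. At the end $n_j\ge T-3N$, so $\zeta(m_j-m_i)\ge\sqrt N/(2T)$. Since $P_O\le e^{-c\ell}$, it follows that $\zeta(P_j-P_i)\ge1/T$. The policy selects $j$ if $\zeta=1$ and $i$ if $\zeta=-1$. Both selections are wrong.

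We have found a set of histories of $\Pr^*$-probability $1-o(1)$ on which the policy errs. Compare their likelihoods under $\Pr^\circ$ and $\Pr^*$:

- Each of the $O(N)$ set replications contributes a factor of at least $cT^{-2}$, except that the first one in (d) contributes at least $T^{-2}e^{-C\ell^2}$.
- The normal draws in (c) contribute at least $e^{-CN}$.
- The conditioning on $\mathcal W$ contributes at least $T^{-1/2}$.

Hence $d\Pr^\circ/d\Pr^*\ge e^{-CN\log T}$ on this set, which proves the theorem. ∎

**Corollary 1** *Let $\mathrm{PICS}_T^{EA}$ be the error probability of equal allocation with selection of the largest sample mean. Under the prior of Section 2, at every parameter with a unique best design, $\mathrm{PICS}_T(\theta^\circ)\ge e^{cT}\,\mathrm{PICS}_T^{EA}(\theta^\circ)$ for all large $T$.*

*Proof.* The normal tail bound gives $\mathrm{PICS}_T^{EA}(\theta^\circ)\le e^{-2cT}$ for some $c>0$. Apply Theorem 3. ∎

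**Remark.** Corollary 1 is compatible with optimality, because the budget beyond which it applies depends on the parameter. For each $T$, the optimal policy has the smaller error on average over the prior.

## 6 CONCLUSION

We have bounded the traditional PCS of the exact IPCS-optimal policy for independent normal designs with normal-Gamma priors. When the means are distinct, its error probability lies between two stretched exponentials. At every parameter with a unique best design, equal allocation is eventually better. For two designs the rate is exact, and the hyper-parameters remain in the leading constant however large the budget becomes.

For $k\ge3$ we have not determined the power of $T$, and we do not claim that it equals $2/3$. Theorem 2 does not cover tied inferior means. All of the results are asymptotic, and the budget at which equal allocation overtakes the optimal policy may be very large.

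## REFERENCES

Bechhofer, R. E., T. J. Santner, and D. M. Goldsman. 1995. *Design and Analysis of Experiments for Statistical Selection, Screening, and Multiple Comparisons*. New York: John Wiley and Sons.

Berry, D. A. 1972. "A Bernoulli two-armed bandit". *Annals of Mathematical Statistics* 43 (3): 871–897.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation budget allocation for further enhancing the efficiency of ordinal optimization". *Discrete Event Dynamic Systems* 10 (3): 251–270.

Efron, B., and C. Stein. 1981. "The jackknife estimate of variance". *Annals of Statistics* 9 (3): 586–596.

Frazier, P. I., W. B. Powell, and S. Dayanik. 2008. "A knowledge-gradient policy for sequential information collection". *SIAM Journal on Control and Optimization* 47 (5): 2410–2439.

Glynn, P., and S. Juneja. 2004. "A large deviations perspective on ordinal optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

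Komiyama, J. 2022. "Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification". arXiv:2202.05193.

Li, Z., and Y. Wan. 2026. "Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations". arXiv:2611.41669.

Peng, Y., C.-H. Chen, M. C. Fu, and J.-Q. Hu. 2013. "A dynamic framework for statistical selection problems". In *Proceedings of the 2013 Winter Simulation Conference*.

Peng, Y., C.-H. Chen, M. C. Fu, and J.-Q. Hu. 2016. "Dynamic sampling allocation and design selection". *INFORMS Journal on Computing* 28 (2): 195–208.

Peng, Y., E. K. P. Chong, C.-H. Chen, and M. C. Fu. 2018. "Ranking and selection as stochastic control". *IEEE Transactions on Automatic Control* 63 (8): 2359–2373.

Wu, D., and E. Zhou. 2018. "Analyzing and provably improving fixed budget ranking and selection algorithms". arXiv:1811.12183.
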